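# Minimax Normal Approximation for Studentized Estimators in the Sharp Regression Discontinuity Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in the sharp regression discontinuity design treats an estimation error, divided by a standard error, as standard normal. We determine how accurate this approximation can be, in worst-case Kolmogorov distance, over all estimators and all standard errors that are at most $r\le1$ with probability at least one half. Suppose the regression function has smoothness $s$ on each side of the cutoff, the errors have $m>2$ bounded conditional moments, and the score density and conditional variance are bounded above and away from zero. Then the smallest error has exact order

$$\min\Big\{1,\ r^{-1}(nr^2)^{-s}+r^{-1}(nr)^{-s(m-1)/(s+m-1)}\Big\}.$$

We also find the exact constant when the first term dominates and vanishes, and the bound on the standard error holds with probability approaching one. For $p\ge1$, $s=p+2$ and $m\ge4$, robust bias correction of the order-$p$ local polynomial, with equal bandwidths of the usual mean-square optimal order, is rate optimal among all procedures. The rest of the frontier is attained by a new randomized correction, which satisfies a Berry–Esseen bound of every order without a Cramér condition. Finally, for any affine parameter on a dominated convex model, a two-point modulus determines the best normal approximation, up to a factor of order $\sqrt{\log n}$ in the standard error and a polynomially small remainder.

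**Keywords:** regression discontinuity, bias correction, Berry–Esseen bounds, minimax inference, efficiency bounds.

**JEL:** C12, C14, C21.

## 1 Introduction

A regression discontinuity (RD) study compares units on the two sides of a cutoff that determines treatment. Its findings are usually summarized by an estimate and a standard error, and readers use these numbers as if the estimate were normally distributed around the true effect. Smoothing bias puts this reading in doubt. Calonico, Cattaneo, and Titiunik (2012, 2014; henceforth CCT) justified it at mean-square optimal bandwidths by subtracting an estimate of the bias and including the variability of that estimate in the standard error. Their method is known as robust bias correction.

Remark 9 of CCT (2012) asks which ratio of the two bandwidths is best for the distributional approximation. Calonico, Cattaneo, and Farrell (2018, 2020, 2022) studied this question with Edgeworth expansions and found the best tuning within families of local polynomial $t$-statistics. Such results compare members of a family with each other. They do not say whether some other estimator, perhaps nonlinear or tuned by the data, could be much closer to normal with the same standard error.

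In this paper we solve the problem over all estimators and standard errors, under the smoothness, moment and design bounds of Assumption 1. The criterion is worst-case Kolmogorov distance from the normal law. There are exactly two obstacles. One is smoothing bias. The other comes from outcomes that are large enough to move the effect and too rare to appear in the sample. Skewness, kurtosis and discreteness, which limit the accuracy of ordinary $t$-statistics, impose no further limit.

Where smoothing bias dominates, we obtain the exact constant. This gives an efficiency bound for asymptotically normal inference at nonparametric rates. We also show that, with four moments and one additional derivative, the CCT statistic with equal bandwidths is rate optimal among all procedures at the bandwidth order for which it was designed.

The upper bounds rest on a second correction, applied after the bias correction. We construct an unbiased estimator of the entire normal density centered at the estimand, prove that it is very nearly nonnegative, and draw the reported estimate from it. The resulting statistic is randomized. The construction is not specific to RD. Together with a duality argument, it yields nearly matching bounds for every affine parameter on a dominated convex model.

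Several earlier results are close to ours.

- For a population mean, Hall and Jing (1995) studied uniform limits on coverage accuracy. They attained order $n^{-1/2}$ with three moments and, for smooth distributions, order $n^{-1}$ with four, and they indicated extensions to higher orders. See also Hall (1992). Our correction needs no smoothness of the outcome distribution, and one statistic serves for all $m$.
- Low (1995) and Derumigny and Schmidt-Hieber (2023) bound the trade-off between bias and variance for arbitrary estimators, and Pfanzagl (2000) studies obstacles to locally uniform limit laws at optimal nonparametric rates. Armstrong and Kolesár (2018, 2020) give efficiency bounds for intervals that may be conservative. Our optimal kernel is that of Sacks and Ylvisaker (1978), and our use of rare outcomes goes back to Bahadur and Savage (1956).
- Lou, Bresler, and Pananjady (2024) use nearly positive signed kernels to transform one parametric location model into another. Our kernel applies to unknown distributions. It uses the product identity behind the Poisson estimator of Beskos, Papaspiliopoulos, Roberts, and Fearnhead (2006).
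- Our duality argument follows the approach to estimation risk of Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019).

Section 2 defines the problem and previews the leading case. Section 3 states the minimax theorem, and Section 4 constructs the statistics. Section 5 treats general convex models, and Section 6 lists what remains open. All proofs are in the appendix.

## 2 Setup, Motivation and Overview

### 2.1 Model and Criterion

We observe $n$ independent draws $(X_i,Y_i)$ from a law $P$. Unit $i$ is treated when $X_i\ge0$. Write $\mu(x)=\mathbb E[Y_i|X_i=x]$, $\sigma^2(x)=\mathbb V[Y_i|X_i=x]$ and $\varepsilon_i=Y_i-\mu(X_i)$. The parameter is $\tau(P)=\mu(0+)-\mu(0-)$.

A *procedure* is any pair $(\hat\tau,\hat S)$, with $\hat S>0$, computed from the data and possibly from independent random numbers. Its approximation error is

$$\mathsf D_n(P)=\sup_{z\in\mathbb R}\left|\mathbb P_P\left[\frac{\hat\tau-\tau(P)}{\hat S}\le z\right]-\Phi(z)\right|.$$

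Adding a large amount of normal noise makes this error small, so precision must be held fixed. For a class $\mathcal P$ of laws, define

$$\mathsf E_n(r,\gamma)=\inf\Big\{\sup_{P\in\mathcal P}\mathsf D_n(P):\ \sup_{P\in\mathcal P}\mathbb P_P[\hat S>r]\le\gamma\Big\}.$$

The infimum covers every kernel, bandwidth selector, bias correction and variance estimator, as well as methods unrelated to local polynomials.

### 2.2 Local-Linear RD Inference and Its Limits

Consider the local-linear estimator with local-quadratic bias correction and both bandwidths equal to $h$. Its standard error has order $r=(nh)^{-1/2}$. With three derivatives, the Edgeworth expansions of Calonico, Cattaneo, and Farrell have two leading terms. The bias term has order $\sqrt{nh}\,h^3$ and the skewness term has order $(nh)^{-1/2}$. Their sum is never of smaller order than $n^{-3/8}$.

The following special case of Theorem 1 gives the corresponding answer over all procedures.

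**Result 1.** Under Assumption 1 with $s=3$ and $m=4$, for any $\gamma\in[0,1/2]$,

$$\mathsf E_n(r,\gamma)\asymp\begin{cases}1,& r\le n^{-3/7},\\ n^{-3}r^{-7},& n^{-3/7}\le r\le n^{-1/3},\\ n^{-3/2}r^{-5/2},& n^{-1/3}\le r\le1.\end{cases}$$

**Table 1: Order of the Approximation Error ($s=3$, $m=4$)**

| Standard error $r$ | Local polynomial bandwidth | Leading Edgeworth terms | Best possible |
|---|---|---|---|
| $n^{-2/5}$ | $n^{-1/5}$ | $n^{-1/5}$ | $n^{-1/5}$ |
| $n^{-3/8}$ | $n^{-1/4}$ | $n^{-3/8}$ | $n^{-3/8}$ |
| $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-2/3}$ |
| $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1/4}$ | $n^{-7/8}$ |

Note: the expansions behind the third column require stronger conditions than Assumption 1.

### 2.3 Our Approach

Let $\phi$ be the standard normal density and let $\partial$ denote differentiation. For real numbers $w=(w_1,\dots,w_J)$, define

$$k_w=\prod_{j=1}^J(1-w_j\partial)\,\phi. \tag{1}$$

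This function integrates to one. As a signed density it has mean $\sum_jw_j$ and variance $1-\sum_jw_j^2$.

Now let $W_1,W_2,\dots$ be i.i.d., and let $J$ be an independent Poisson variable with mean $\nu$. Formally, the expectation of the operator in (1) is $\exp(-\nu\mathbb E[W]\partial)$, which is a translation. This suggests

$$\mathbb E[k_W(t)]=\phi(t-\nu\mathbb E[W]), \tag{2}$$

whatever the skewness or support of $W$. If $k_W$ were nonnegative, a draw from it would be exactly normal. Lemma 1 proves (2) and bounds the negative part of $k_W$, when the $W_j$ are small and $\nu\mathbb E[W^2]<1$. In the RD design, we take the $W_j$ to be rescaled bias-corrected estimates from disjoint subsamples.

## 3 Optimal Distributional Approximation

### 3.1 Assumptions and Notation

Throughout, $\xi$ is a standard normal variable independent of everything else, and $\mathrm{TV}$ is total variation distance, $\sup_E|P(E)-Q(E)|$. The letters $c$ and $C$ denote positive constants that may change from line to line.

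Fix $s>0$, $m>2$, $M>0$, $0<\underline f\le\bar f$ with $\underline f\le1/2$, $0<\underline\sigma<\bar\sigma$, and $\bar A\ge\bar\sigma^m\mathbb E|\xi|^m$. Let $q$ be the largest integer strictly below $s$.

**Assumption 1.** $\mathcal P$ consists of all laws such that, on $[-1,1]$:

(a) $X_i$ has a density $f$ with $\underline f\le f\le\bar f$.

(b) $\underline\sigma^2\le\sigma^2(x)\le\bar\sigma^2$ and $\mathbb E[|\varepsilon_i|^m|X_i=x]\le\bar A$.

(c) For some polynomials $\pi_+$ and $\pi_-$ of degree at most $q$, $|\mu(x)-\pi_+(x)|\le M|x|^s$ for $x\ge0$, and $|\mu(x)-\pi_-(x)|\le M|x|^s$ for $x<0$.

**Assumption 2.** Local polynomials use a bounded kernel that is positive and continuous on $(-1,1)$ and zero elsewhere.

Part (c) is the Taylor class used by Sacks and Ylvisaker (1978) and Cheng, Fan, and Marron (1997). Outcomes may be discrete.

The exact constant involves the following kernel. For a polynomial $\pi$ of degree at most $q$, put

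$$g_\pi(u)=\operatorname{sign}(\pi(u))\,\big(|\pi(u)|-u^s\big)_+,\qquad u\ge0.$$

Let $g$ minimize $\int_0^\infty g_\pi^2$ subject to $\pi(0)=1$, and set

$$\mathcal K=\frac{g}{\int_0^\infty g},\qquad \mathfrak B=\int_0^\infty|\mathcal K(u)|u^s\,du,\qquad\mathfrak V=\int_0^\infty\mathcal K(u)^2\,du.$$

Appendix A.5 verifies that these are well defined. For example, $s=1$ gives $\mathcal K(u)=2(1-u)_+$, $\mathfrak B=1/3$ and $\mathfrak V=4/3$.

### 3.2 The Minimax Error

Define a bias term and a tail term:

$$\mathsf B_n(r)=\frac{(nr^2)^{-s}}{r},\qquad \mathsf T_n(r)=\frac{(nr)^{-s(m-1)/(s+m-1)}}{r}.$$

We have $\mathsf B_n(r)\le1$ exactly when $r\ge n^{-s/(2s+1)}$, and $\mathsf T_n(r)\le\mathsf B_n(r)$ exactly when $r\le n^{-s/(2s+m-1)}$.

**Theorem 1.** Let $\mathcal P$ be as in Assumption 1. The constants $c$, $C$ and $n_0$ below depend only on the constants defining $\mathcal P$.

**(R)** For all $n\ge n_0$, $r\in(0,1]$ and $\gamma\in[0,1/2]$,

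$$c\min\{1,\mathsf B_n(r)+\mathsf T_n(r)\}\le\mathsf E_n(r,\gamma)\le C\min\{1,\mathsf B_n(r)+\mathsf T_n(r)\}.$$

**(C)** If $r_nn^{s/(2s+1)}\to\infty$, $r_nn^{s/(2s+m-1)}\to0$ and $\gamma_n\to0$, then

$$\mathsf E_n(r_n,\gamma_n)=\sqrt{\frac2\pi}\;\frac{M\mathfrak B}{r_n}\left(\frac{2\bar\sigma^2\mathfrak V}{\underline f\,nr_n^2}\right)^{s}\{1+o(1)\}.$$

**(P)** Let $r_n\ge n^{-s/(2s+1)}$. For any sequence of procedures with $\sup_{P\in\mathcal P}\mathbb P_P[\hat S>r_n]\le1/2$, there is one fixed $P\in\mathcal P$, with Gaussian errors, such that $\mathsf D_n(P)\ge c\,\mathsf B_n(r_n)$ for infinitely many $n$.

**Remark 1.** Part (C) is an efficiency bound. In its range, a procedure on the frontier can shrink its standard error by a factor $\rho>1$ only by multiplying its worst-case approximation error by $\rho^{2s+1}$. Nonlinear procedures cannot improve on the constant given by the bias of the optimal linear kernel. This supplies a common benchmark for corrections that have different lengths at the same bandwidth, such as those of CCT and of Cavaliere, Gonçalves, Nielsen, and Zanelli (2026).

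**Remark 2.** Part (P) shows that the bias term persists under pointwise asymptotics. If $r_n$ is a constant multiple of the optimal estimation rate $n^{-s/(2s+1)}$, no procedure obeying the restriction in (P) is asymptotically standard normal at every law in $\mathcal P$.

**Remark 3.** The lower bound in (R) uses the restriction on $\hat S$ at only one law, which has $\mu\equiv0$ and Gaussian errors. Allowing the standard error to grow at rougher functions therefore does not help. The alternatives in that proof are smooth bumps, so the same rate holds when Assumption 1(c) is replaced by a Hölder bound of order $s$ on each side.

## 4 Implementation Issues

### 4.1 Normalizing a Mean

Write $k_w^+$ and $k_w^-$ for the positive and negative parts of (1).

**Lemma 1.** Fix $v_0\in(0,1)$. There are $b_0,c,C>0$, depending only on $v_0$, with the following property. Let $W_1,W_2,\dots$ be i.i.d. with $|W_j|\le b\le b_0$ and $\nu\mathbb E[W^2]\le v_0$. Let $J$ be independent and Poisson with mean $\nu$. Given $(W_1,\dots,W_J)$, draw $T$ from the density proportional to $k_W^+$. Then the total variation distance between $T$ and $\mathcal N(\nu\mathbb E[W],1)$ is at most each of the following:

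**(E)** $C\exp(-c/b^2)$.

**(M)** $C_m\,\nu\mathbb E|W|^m$, for every $m>2$, where $C_m$ depends only on $(v_0,m)$.

The classical Berry–Esseen inequality has the form (M) for $m\le3$, and larger $m$ does not improve it. For the corrected statistic, every additional moment helps.

We now remove the need to know the location and scale. The inputs are observations $Z_1,\dots,Z_N$, a tolerance $\eta\in(0,1)$, and a floor $r\ge0$ for the standard error. Put $\epsilon=\eta/10$ and

$$v_0=\frac{1+\epsilon^2}{(1-2\epsilon)(1-\epsilon)^2(1+\eta/2)^2}<1,$$

and take $b_0$ from Lemma 1.

**Step 1: Pilot.** Set aside $G$ groups of $G=\lfloor\sqrt{\epsilon N}\rfloor$ observations each. Let $\hat a$ be the median of the group means and $\hat\sigma$ the median of the group standard deviations. Put $\check S=\max\{r,(1+\eta/2)\hat\sigma/\sqrt N\}$.

**Step 2: Rescaling.** Draw $J$ from the Poisson law with mean $\nu=(1-2\epsilon)N$. For the next $J$ observations, put $W_j'=(Z_j-\hat a)/(\nu\check S)$ and $W_j=W_j'\mathbf 1(|W_j'|\le b_0)$.

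**Step 3: Correction.** Draw $T$ from the density proportional to $k_W^+$, and report $\check\theta=\hat a+\check S\,T$.

Here and below, a procedure reports $(0,1)$ whenever one of its steps is undefined.

**Theorem 2.** Suppose the $Z_j$ are i.i.d. with mean $\theta$, variance $\sigma^2>0$ and $\mathbb E|Z-\theta|^m\le A\sigma^m$ for some $m>2$. Put $\bar r=\max\{r,\sigma/\sqrt N\}$. With constants depending only on $(\eta,m,A)$:

**(D)** The total variation distance between $\big((\check\theta-\theta)/\check S,\ \check S\big)$ and $(\xi,\check S)$ is at most

$$C\left\{N\Big(\frac{\sigma}{N\bar r}\Big)^m+e^{-c\sqrt N}\right\}.$$

**(V)** With probability at least $1-Ce^{-c\sqrt N}$, $\ \bar r\le\check S\le\max\{r,(1+\eta)\sigma/\sqrt N\}$.

**Remark 4.** With $r=0$, the error is $O(N^{1-m/2})$, and the standard error exceeds that of the sample mean by a factor of at most $1+\eta$ with high probability. The construction does not use $m$ or $A$.

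### 4.2 RD Statistics

Let $\hat\tau_q(h)=\sum_iw_iY_i$ be the order-$q$ local polynomial RD estimator. For $q\ge1$, Remark 3 of CCT (2012) identifies it with the bias-corrected estimator of order $p=q-1$ with equal bandwidths. The *ordinary* procedure pairs it with $\hat S^2=\sum_iw_i^2\hat\varepsilon_i^2$, where $\hat\varepsilon_i$ are the residuals of the order-$q$ fit.

The *normalized* procedure depends on a constant $L$. Split the sample into $\lfloor n/\ell\rfloor$ blocks of $\ell=\lceil L/h\rceil$ consecutive observations, and compute $\hat\tau_q(h)$ on each block. Retain a block if its estimator is defined and its weights satisfy $\sum_i|w_i|\le L$. Then apply Steps 1–3 to the retained estimates, and call the output $(\check\tau,\check S)$.

**Theorem 3.** Suppose Assumptions 1–2 hold and $h\in(0,1]$. Use the floor $r=0$, and fix $\eta\in(0,1)$ and $L\ge L_0$, where $L_0$ depends only on $\mathcal P$ and the kernel. The constants below do not depend on $n$, $h$ or $P$.

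**(O)** If $m\ge4$, the ordinary procedure satisfies

$$\sup_{P\in\mathcal P}\mathsf D_n(P)\le C\{\sqrt{nh}\,h^s+(nh)^{-1/3}\}.$$

If also $nh^{2s+1}\le1$, then $\mathbb P_P[\hat S>C(nh)^{-1/2}]\le C(nh)^{-1/3}$.

**(D)** The normalized procedure satisfies

$$\sup_{P\in\mathcal P}\mathsf D_n(P)\le C\{\sqrt{nh}\,h^s+(nh)^{1-m/2}\}.$$

For every $z>0$, the coverage of $\check\tau\pm z\check S$ differs from $2\Phi(z)-1$ by at most $C\{nh^{2s+1}+(nh)^{1-m/2}\}$.

**(V)** Fix $P\in\mathcal P$ such that $f$ is continuous at zero and $\sigma^2(\cdot)$ has one-sided limits there. If $L$ is large enough, $h\to0$ and $nh\to\infty$, then with probability approaching one

$$\check S\le(1+\eta)^2\,\mathbb V[\hat\tau_q(h)|X_1,\dots,X_n]^{1/2}.$$

**Remark 5.** Take $p\ge1$, $s=p+2$, $m\ge4$ and $h\asymp n^{-1/(2p+3)}$, the mean-square optimal order for the uncorrected estimator. Part (O) gives error $O(n^{-1/(2p+3)})$ with a standard error of order $(nh)^{-1/2}$. By Theorem 1(R), no procedure with such a standard error has a smaller order of error. So equal bandwidths are rate optimal in the sense of CCT's Remark 9, against all competitors. By the bias expansion in CCT, letting the ratio $\alpha_n$ of main to pilot bandwidth vanish multiplies the order of the standardized bias by $1/\alpha_n$.

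**Remark 6.** For symmetric intervals, the optimal coverage error rate in Calonico, Cattaneo, and Farrell (2020) is $n^{-s/(s+1)}$ with $s=p+2$. Part (D) with $h=n^{-m/(4s+m)}$ gives $n^{-2s(m-2)/(4s+m)}$. This matches their rate with only four moments, and improves on it, with a longer interval, for every $m>4$. For $s=3$ and $m=8$ the two rates are $n^{-3/4}$ and $n^{-9/5}$.

## 5 Other Nonparametric Problems

CCT close by suggesting that their approach applies beyond RD. Our question can be answered in considerable generality. Let $\mathcal P$ now be any class of laws for one observation, with a real parameter $\tau$, and define $\mathsf E_n$ as before for i.i.d. samples. Put

$$\Omega_n(r)=\sup\Big\{\delta\in[0,1]:\ \tau(Q)-\tau(P)=\delta r\ \text{ and }\ \mathrm{TV}(P^n,Q^n)\le\tfrac{\delta}{20}\ \text{ for some }P,Q\in\mathcal P\Big\}.$$

A shift of $\delta$ standard errors moves the law of an exactly normal estimator by about $0.4\delta$ in total variation. Thus $\Omega_n(r)$ is the largest shift that moves the data much less than it would have to move such an estimator.

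**Theorem 4.** Suppose $\mathcal P$ is convex and dominated by a $\sigma$-finite measure, and $\tau$ is affine. There are universal constants $c$ and $C$ such that, for all $n\ge1$, $r>0$ and $\rho\ge1$:

**(L)** $\ \mathsf E_n(r,1/2)\ge\Omega_n(r)/80$.

**(U)** $\ \mathsf E_n(\rho r,0)\le\Omega_n(r)+C\exp(-c\min\{\rho^2,n\})$.

**Remark 7.** Taking $\rho$ to be a large multiple of $\sqrt{\log n}$ makes the remainder in (U) smaller than any prescribed power of $1/n$. Up to this factor, a calculation with two laws determines the best normal approximation. Examples include a density or its derivative at a point over a Hölder ball, and linear functionals of a mixing distribution. The class in Assumption 1 is not covered, since $\tau$ is not affine in $P$ when the design is unknown. We prove Theorem 1 directly, with no logarithmic loss.

## 6 Final Remarks

Under Assumption 1, smoothing bias and rare large outcomes determine how close to normal a studentized RD estimator can be. With four moments and one additional derivative, robust bias correction reaches this limit in rate at its customary bandwidth order. A further randomized correction reaches it along the whole frontier.

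Three questions are not settled here. We do not have the exact constant when the tail term matters. We do not know whether the whole frontier can be attained by a statistic that is both nonrandomized and symmetric in the observations. And our lower bounds concern the entire distribution function, so they do not apply to the coverage of one two-sided interval, where errors in the two tails may cancel. We have also not studied small-sample performance, and the constants in Theorems 2 and 3 have not been optimized.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Put $v_1=(1+v_0)/2$ and $v_2=(1+v_1)/2$. Choose $b_0\le1/2$ and $c_1>0$ so small that $v'=e^{c_1+2b_0}v_0<v_1$. Step 2 may reduce $b_0$ further.

Integration by parts gives $\int e^{zt}k_w(t)\,dt=e^{z^2/2}\prod_j(1+zw_j)$ for complex $z$. Hence, for every real $x$, with $z=x+\mathrm iy$,

$$k_w(t)=\frac1{2\pi}\int e^{z^2/2-zt}\prod_j(1+zw_j)\,dy. \tag{3}$$

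We repeatedly use the Poisson identity $\mathbb E\prod_{j\le J}a(W_j)=\exp\int(a-1)\,d\Pi$, where $\Pi$ is $\nu$ times the law of $W$.

*Step 1: Reduction to the negative part.* The identity gives $\mathbb E\prod_j(1+\mathrm iyW_j)=e^{\mathrm iy\nu\mathbb E[W]}$ and $\mathbb E\prod_j|1+\mathrm iyW_j|\le e^{v_0y^2/2}$. Since $v_0<1$, Fubini's theorem applies to (3) with $x=0$, and (2) follows.

Let $\beta(w)=\int k_w^-$. Then $\int k_w^+=1+\beta(w)$, and the $L^1$ distance between $k_w^+/(1+\beta(w))$ and $k_w$ is $2\beta(w)$. By (2), the total variation distance in the lemma is at most $\mathbb E[\beta(W)]$. We split this expectation according to the size of $V=\sum_{j\le J}W_j^2$.

*Step 2: The event $V\le v_1$.* Suppose $\sum_jw_j^2\le v_1$ and $u=\max_j|w_j|\in(0,b_0]$. If $w$ is empty or zero, then $\beta(w)=0$. Choose $c_0\in(0,1/2]$ with $v_1\le(1-c_0)^2v_2$, and put $x_0=c_0/u$. For $|x|\le x_0$, define

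$$\tilde w_j=\frac{w_j}{1+xw_j},\qquad\Lambda(x)=\frac{x^2}2+\sum_j\log(1+xw_j).$$

Then $|\tilde w_j|\le2u$, $\Lambda'(x)=x+\sum_j\tilde w_j$, and $\Lambda''(x)=1-\sum_j\tilde w_j^2\in[1-v_2,1]$. Formula (3) becomes

$$k_w(t)=\frac{e^{\Lambda(x)-xt}}{2\pi}\int e^{\mathrm iy(x-t)-y^2/2}\prod_j(1+\mathrm iy\tilde w_j)\,dy. \tag{4}$$

The integrand has modulus at most $e^{-(1-v_2)y^2/2}$. At $t=\Lambda'(x)$ and for $|y|\le1/(4u)$, it equals $\exp\{-\Lambda''(x)y^2/2+O(u|y|^3)\}$. At this $t$, therefore, the integral differs from $\sqrt{2\pi/\Lambda''(x)}\ge\sqrt{2\pi}$ by an amount that vanishes as $u\to0$, uniformly in $w$ and $x$. For $b_0$ small enough, $k_w$ is thus positive on $[\Lambda'(-x_0),\Lambda'(x_0)]$.

To the right of this interval, use (4) with $x=x_0$:

$$\int_{\Lambda'(x_0)}^\infty|k_w|\le\frac C{x_0}e^{\Lambda(x_0)-x_0\Lambda'(x_0)}\le\frac C{x_0}e^{-(1-v_2)x_0^2/2}.$$

The last inequality holds because the exponent equals $-\int_0^{x_0}x\Lambda''(x)\,dx$. The left tail is bounded in the same way. So $\beta(w)\le Ce^{-c/u^2}\le C_mu^m$. Since $u\le b$ and $u^m\le\sum_j|w_j|^m$, the quantity $\mathbb E[\beta(W)\mathbf 1(V\le v_1)]$ obeys both (E) and (M).

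*Step 3: The event $V>v_1$.* For $x=\pm1$ and scalar $|w|\le b_0$, the inequality $0\le1+xw\le e^{xw}$ gives

$$|1+(x+\mathrm iy)w|\,e^{-xw}\le a_y(w):=(1+e^{2b_0}y^2w^2)^{1/2}.$$

Use (3) with $x=1$ for $t\ge\sum_jw_j$ and $x=-1$ otherwise, and integrate over $t$. This yields $\int|k_w|\le\int e^{-y^2/2}\prod_ja_y(w_j)\,dy$. Hence

$$\mathbb E[\beta(W)\mathbf 1(V>v_1)]\le\int e^{-y^2/2}I(y)\,dy,\qquad I(y)=\mathbb E\Big[\mathbf 1(V>v_1)\prod_ja_y(W_j)\Big].$$

For (E), put $\lambda=c_1/b^2$ and bound the indicator by $e^{\lambda(V-v_1)}$. For $|w|\le b$,

$$a_y(w)e^{\lambda w^2}-1\le e^{c_1+2b_0}(y^2/2+\lambda)w^2.$$

The Poisson identity gives $I(y)\le\exp\{v'y^2/2-\lambda(v_1-v')\}$, and (E) follows.

For (M), let $\mathbb P_y$ be the law under which the $W_j$ form a Poisson process with intensity $a_y\,d\Pi$. Then

$$I(y)=e^{\int(a_y-1)d\Pi}\,\mathbb P_y[V>v_1]\le e^{v_1y^2/2}\,\mathbb P_y[V>v_1].$$

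Put $\zeta=\int|w|^md\Pi\le1$. For $j\ge3$ we have $\int|w|^jd\Pi\le\zeta^{\min\{1,(j-2)/(m-2)\}}$. This follows from Hölder's inequality when $j\le m$, and from $|w|\le1$ otherwise.

Under $\mathbb P_y$, the variable $V-\int w^2d\Pi$ has cumulants $\kappa_1=\int w^2(a_y-1)\,d\Pi$ and $\kappa_j=\int w^{2j}a_y\,d\Pi$ for $j\ge2$. Since $a_y(w)\le1+2|yw|$,

$$0\le\kappa_j\le2(1+|y|)\,\zeta^{\min\{1,\,j/(m-2)\}}\qquad\text{for all }j\ge1.$$

Fix an even integer $d\ge m$. The $d$-th moment is a finite sum of products of cumulants whose orders add to $d$. In each product the exponents of $\zeta$ add to at least one. Markov's inequality now gives $\mathbb P_y[V>v_1]\le C_m(1+|y|)^d\zeta$. Integrating over $y$ proves (M). ∎

### A.2 Proof of Theorem 2

Let $\mathcal G$ be the event that $|\hat a-\theta|\le\epsilon\sigma$ and $|\hat\sigma-\sigma|\le\epsilon\sigma$. The moment bound makes $(Z-\theta)^2/\sigma^2$ uniformly integrable. So for $N$ above a constant, each group has its mean and standard deviation within these tolerances with probability at least $3/4$. Hoeffding's inequality gives $\mathbb P[\mathcal G^c]\le Ce^{-c\sqrt N}$, and smaller $N$ is absorbed in $C$. The inequalities in (V) hold on $\mathcal G$ by the choice of $\epsilon$.

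The probability that $J$ exceeds the number of unused observations is at most $Ce^{-cN}$. At this cost we may assume an unlimited supply of observations.

Condition on a pilot sample in $\mathcal G$. Then $\nu\mathbb E[W']=(\theta-\hat a)/\check S$, $\nu\mathbb E[W'^2]\le v_0$, and

$$\nu\mathbb E|W'|^m\le CN\{\sigma/(N\bar r)\}^m.$$

Truncation changes $\nu\mathbb E[W']$ by at most $b_0^{1-m}\nu\mathbb E|W'|^m$. By Lemma 1(M), the conditional law of $(\check\theta-\theta)/\check S=T-\nu\mathbb E[W']$ is within $CN\{\sigma/(N\bar r)\}^m$ of $\mathcal N(0,1)$. Since $\check S$ is a function of the pilot sample, (D) follows. ∎

### A.3 Blocks and the Proof of Theorem 3

Call weights *exact* if $\sum_iw_i\pi(X_i)=\pi(0+)-\pi(0-)$ for every function $\pi$ that is a polynomial of degree at most $q$ on each side of zero.

**Lemma 2.** Let $P\in\mathcal P$ as in Assumption 1. Fix $L,U\ge1$, and let $h\le1/U$. Consider a rule that depends only on the $\ell=\lceil L/h\rceil$ scores in a block and retains the block with probability at least $1/2$. Suppose it gives a retained block exact weights that vanish for $|X_i|>Uh$ and satisfy $\sum_i|w_i|\le L$.

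Let $\theta$ and $\sigma^2$ be the mean and variance of $Z=\sum_iw_iY_i$ given retention. Apply Steps 1–3 with floor $r$ to the $N$ retained values, and put $\tilde r=\max\{r,(nh)^{-1/2}\}$. With constants free of $n$, $h$, $r$ and $P$:

(i) $|\theta-\tau|\le Ch^s$ and $c\le\sigma\le C$.

(ii) With probability at least $1-Ce^{-c\sqrt{nh}}$, we have $N\ge c\,nh$ and $c\tilde r\le\check S\le\max\{r,(1+\eta)\sigma/\sqrt N\}$.

(iii) The total variation distance between $((\check\tau-\theta)/\check S,\check S)$ and $(\xi,\check S)$ is at most $C\{nh(nh\tilde r)^{-m}+e^{-c\sqrt{nh}}\}$.

*Proof.* By exactness, $Z-\tau$ equals $\sum_iw_i\varepsilon_i$ plus a function of the scores bounded by $M\sum_i|w_i||X_i|^s\le Ch^s$. This bounds the bias, and Minkowski's inequality bounds the $m$-th central moment of $Z$.

Let $R$ be the number of scores of the block in $[-Uh,Uh]$. Exactness implies $\sum_i|w_i|\ge1$, so $\sum_iw_i^2\ge1/R$. Given retention, the mean of $R$ is at most $4\bar fU(L+1)$. Jensen's inequality gives $\sigma^2\ge c$, proving (i).

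Hoeffding's inequality shows that $N\asymp nh$ outside an event of probability $Ce^{-cnh}$. Given which blocks are retained, their values are i.i.d. with the law of $Z$ given retention. Theorem 2, applied conditionally, gives (ii) and (iii). ∎

*Proof of Theorem 3.* For a sample of size $n'$, form the weighted Gram matrix of $(1,X_i/h,\dots,(X_i/h)^q)$ on each side and divide it by $n'h$. Its expectation has eigenvalues bounded above and away from zero. By Bernstein's inequality, outside an event of probability $Ce^{-cn'h}$, the same is true of the matrix itself, and at most $Cn'h$ scores lie in $[-h,h]$. On this *regular* event,

$$\max_i|w_i|\le\frac C{n'h},\qquad\sum_i|w_i|\le C,\qquad\sum_iw_i^2\asymp\frac1{n'h}.$$

(O) We may assume that $nh$ is large and $nh^{2s+1}\le1$. Condition on a regular design with $n'=n$, and put $\mathsf V=\sum_iw_i^2\sigma^2(X_i)$. The Berry–Esseen theorem and the bias bound place $(\hat\tau_q-\tau)/\sqrt{\mathsf V}$ within $C\{(nh)^{-1/2}+\sqrt{nh}\,h^s\}$ of $\mathcal N(0,1)$ in Kolmogorov distance.

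With four moments, $\sum_iw_i^2\varepsilon_i^2/\mathsf V$ has mean one and variance at most $C/(nh)$. The maximum of $(\hat\varepsilon_i-\varepsilon_i)^2$ over the window has expectation at most $C\{h^{2s}+(nh)^{-1}\}\le C/(nh)$. The triangle inequality and Chebyshev's inequality give

$$\mathbb P\big[|\hat S/\sqrt{\mathsf V}-1|>t\big]\le C/(nht^2).$$

Take $t=(nh)^{-1/3}$ and use $\sup_z|\Phi((1\pm t)z)-\Phi(z)|\le Ct$. Both claims follow.

(D) Take $n'=\ell$. For $L\ge L_0$, regular blocks are retained and have probability at least $1/2$, so Lemma 2 applies with $U=1$. We may assume $nh\ge1$. Up to total variation $C(nh)^{1-m/2}$, the statistic has the law of $\xi+B$, where $B$ is independent of $\xi$ and $|B|\le C\sqrt{nh}\,h^s$. A shift $B$ changes one-sided normal probabilities by at most $\phi(0)|B|$, and symmetric ones by at most $B^2$.

(V) Let $\mathsf V_\infty$ be the probability limit of $n'h\sum_iw_i^2\sigma^2(X_i)$ as $h\to0$ and $n'h\to\infty$. It exists by the law of large numbers and the continuity conditions. For $n'=\ell$, this quantity is at most $C$ on regular blocks and at most $CL^3$ on all retained blocks. Irregular blocks have probability at most $Ce^{-cL}$, and the conditional bias contributes $O(h^{2s})$ to $\sigma^2$ for fixed $L$. Hence

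$$\lim_{L\to\infty}\limsup_{h\to0}|\ell h\sigma^2-\mathsf V_\infty|=0.$$

Moreover, $N\ell/n$ differs by $o_p(1)$ from the retention probability, which tends to one as $L\to\infty$. The claim follows from $\check S^2\le(1+\eta)^2\sigma^2/N$. ∎

### A.4 A Two-Point Inequality

**Lemma 3.** Suppose $\tau(Q)-\tau(P)=\delta r$ with $\delta\in(0,1]$, and let $t=\mathrm{TV}(P^n,Q^n)$. Suppose a procedure has $\mathsf D_n(P),\mathsf D_n(Q)\le e$ and $\mathbb P_P[\hat S>r]\le\gamma$. Then for every $a\ge\delta$,

$$\delta\{\Phi(a)-\Phi(\delta-a)-2e-\gamma\}\le2a(2e+t). \tag{5}$$

In particular, if $\gamma\le1/2$ and $t\le\delta/20$, then $e\ge\delta/80$.

*Proof.* Put $T=(\hat\tau-\tau(P))/\hat S$ and $T'=T-\delta r/\hat S$. Under $P$, their distribution functions are within $e$ and $e+t$ of $\Phi$, respectively. So $\mathbb P_P[T'\le z<T]\le2e+t$ for all $z$.

Integrate this over $z\in[-a,a]$. On the event $\{\hat S\le r,\ \delta-a\le T\le a\}$, the set of such $z$ with $T'\le z<T$ has length at least $\delta$. The probability of this event is at least the term in braces, which proves (5). With $a=3$, $\gamma\le1/2$ and $t\le\delta/20$, inequality (5) gives $0.175\,\delta\le14e$. ∎

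### A.5 Proof of Theorem 1

In all lower bounds, the score has density $\underline f$ on $[-1,1]$, and the law of the data outside this interval is held fixed. If $P$ and $Q$ have $\mathcal N(0,\sigma_0^2)$ errors, conditioning on the scores and applying Jensen's inequality gives

$$\mathrm{TV}(P^n,Q^n)\le\frac{\phi(0)}{\sigma_0}\Big(n\underline f\int_{-1}^1(\mu_P-\mu_Q)^2\Big)^{1/2}. \tag{6}$$

For part (R), it suffices to treat $n^{-s/(2s+1)}\le r\le1$, because $\mathsf E_n\le1$ and $\mathsf E_n$ is nonincreasing in $r$. In this range $\mathsf B_n(r)\le1$ and $\mathsf T_n(r)\le1$.

*(R), upper bound.* Use the normalized procedure with the uniform kernel, floor $r$, and

$$h=C_0\max\big\{(nr^2)^{-1},\ (nr)^{-(m-1)/(s+m-1)}\big\}.$$

This bandwidth is at most one for large $n$. For $C_0$ large, Lemma 2(ii) gives $\check S=r$ outside an event of probability $Ce^{-c\sqrt{nh}}$. By Lemma 2, the pair $(\check\tau,r)$ has error at most

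$$C\big\{h^s/r+(nhr)^{1-m}/r+e^{-c\sqrt{nh}}\big\}.$$

The first two terms are $O(\mathsf B_n(r)+\mathsf T_n(r))$. The third is negligible, because $nh\ge n^{s/(s+m-1)}$ and $\mathsf B_n(r)\ge n^{-s}$.

*(R), lower bound.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1/2]$, and zero on $[1,\infty)$. Put $c_2=M2^{-s}(1-2^{-s})$, $\Delta=c_2h^s$ and $\delta=\Delta/r$. The function

$$\mu_h(x)=\Delta\,\chi(x/h)\,\mathbf 1(x\ge0)$$

satisfies Assumption 1(c) and has effect $\Delta$. Let $P$ have $\mu\equiv0$ and $\mathcal N(0,\underline\sigma^2)$ errors. We construct $Q$ with regression function $\mu_h$ in two ways.

First, shift the Gaussian errors by $\mu_h$. By (6), $\mathrm{TV}(P^n,Q^n)\le C\delta r\sqrt{nh}$. With $h=c_3/(nr^2)$ and $c_3$ small, this is at most $\delta/20$, and $\delta=c_2c_3^s\,\mathsf B_n(r)\le1$.

Second, keep the Gaussian outcome and independently add $H=(c_4/\Delta)^{1/(m-1)}$ to it with conditional probability $\mu_h(X)/H$. This is a valid probability once $\Delta\le c_4\le1$. The added term has conditional mean $\mu_h(X)$ and $m$-th moment at most $c_4$. Since $\underline\sigma<\bar\sigma$, Assumption 1(b) holds for $c_4$ small. The two samples agree unless some addition occurs, so

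$$\mathrm{TV}(P^n,Q^n)\le\frac{nh\Delta}H=\delta\,(c_2/c_4)^{1/(m-1)}\,nr\,h^{(s+m-1)/(m-1)}.$$

Take $h=c_5(nr)^{-(m-1)/(s+m-1)}$ with $c_5$ small. Then this bound is at most $\delta/20$, $\Delta\le c_4$, and $\delta=c_2c_5^s\,\mathsf T_n(r)\le1$.

Applying Lemma 3 to each construction completes the proof of (R).

*The optimal kernel.* Since $q<s$, each $g_\pi$ is continuous with compact support. The map $\pi\mapsto\int g_\pi^2$ is continuously differentiable in the coefficients of $\pi$. It is coercive, being at least $\frac12\int_0^1\pi^2-1$. So a minimizer with $\pi(0)=1$ exists, and its first-order conditions are $\int g(u)u^jdu=0$ for $1\le j\le q$.

Since $g\pi=g^2+|g|u^s$, these conditions give $\int g=\int g^2+\int|g|u^s>0$. Therefore

$$\int_0^\infty\mathcal K(u)u^j\,du=\mathbf 1(j=0)\quad(0\le j\le q),\qquad\sqrt{\mathfrak V}\,\|g\|_2=1-\mathfrak B. \tag{7}$$

Also $g(0)=1$ and $|g-\pi|\le u^s$. Choose $U\ge1$ so that $g$ vanishes beyond $U$. Write $r=r_n$ and

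$$h_*=\frac{2\bar\sigma^2\mathfrak V}{\underline f\,nr^2}\to0.$$

The expression in (C) equals $2\phi(0)M\mathfrak Bh_*^s/r$.

*(C), lower bound.* Use $\mathcal N(0,\bar\sigma^2)$ errors and $\mu_Q(x)=-\mu_P(x)=Mh_*^s\operatorname{sign}(x)g(|x|/h_*)$, with $\operatorname{sign}(0)=1$. Both laws belong to $\mathcal P$, and $\delta=4Mh_*^s/r\to0$. By (6) and (7), $t\le\phi(0)\delta(1-\mathfrak B)$.

We may assume $e\le\delta$, since otherwise the bound already holds. For fixed $a>0$, inequality (5) gives

$$\frac{2e}\delta\ge\frac{2\Phi(a)-1}{2a}-\phi(0)(1-\mathfrak B)-o(1).$$

Letting $n\to\infty$ and then $a\to0$ yields $e\ge\{1-o(1)\}\phi(0)\mathfrak B\delta/2$, as required.

*(C), upper bound.* Fix $\eta\in(0,1)$ and put $h=(1+\eta)^5h_*$. Retain a block if it admits exact weights, vanishing for $|X_i|>Uh$, with

$$\ell h\sum_iw_i^2\le(1+\eta)\frac{2\mathfrak V}{\underline f},\qquad\sum_i|w_i||X_i/h|^s\le(1+\eta)\,2\mathfrak B,\qquad\sum_i|w_i|\le L. \tag{8}$$

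Use the unique such weights of smallest Euclidean norm.

We claim that the retention probability tends to one as $L\to\infty$, uniformly over $\mathcal P$ and $h\le1/U$. Consider

$$w_i^0=\frac{\operatorname{sign}(X_i)\,\mathcal K(|X_i|/h)}{\ell h\,f(X_i)}.$$

By (7), these weights satisfy the exactness equations in expectation. The three sums in (8) have expectations at most $2\mathfrak V/\underline f$, $2\mathfrak B$ and $2\int|\mathcal K|$. Those sums, and the sums in the exactness equations written in powers of $X_i/h$, all have variance $O(1/L)$.

The unweighted Gram matrices on $[0,Uh]$ and $[-Uh,0)$, divided by $\ell h$, have eigenvalues bounded above and away from zero with probability tending to one. We can therefore restore exactness by adding to $w_i^0$, on each of these intervals, $(\ell h)^{-1}$ times a polynomial in $X_i/h$ with coefficients $O_p(L^{-1/2})$. This changes the sums in (8) by $O_p(L^{-1/2})$, which proves the claim. The density $f$ is used only to show that suitable weights exist.

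Fix $L$ so that the retention probability is at least $1-\eta/4$. Then $N\ge n/\{(1+\eta)\ell\}$ outside an event of probability $Ce^{-cnh}$. By (8),

$$\sigma^2\le(1+\eta)\frac{2\bar\sigma^2\mathfrak V}{\underline f\,\ell h}+Ch^{2s},\qquad|\theta-\tau|\le2(1+\eta)M\mathfrak Bh^s.$$

For large $n$ these bounds give $(1+\eta)\sigma/\sqrt N\le r$. So $\check S=r$ outside an event of probability $Ce^{-c/r}$. By Lemma 2 and $nh\asymp r^{-2}$, the pair $(\check\tau,r)$ has error at most

$$(1+\eta)^{1+5s}\,\frac{2\phi(0)M\mathfrak Bh_*^s}{r}+Cr^{m-2}.$$

The condition $rn^{s/(2s+m-1)}\to0$ says that $r^{m-2}=o(\mathsf B_n(r))$. Since $\eta$ is arbitrary, (C) follows.

*(P).* For $\omega\in\{0,1\}^{\mathbb N}$, let $P_\omega$ have $\mathcal N(0,\underline\sigma^2)$ errors and regression function $\sum_j\omega_j\mu_{2^{-j}}$. For $x\ge0$, this function differs from its value at zero by at most

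$$c_2\sum_{j:\,2^{-j}<2x}2^{-js}\le Mx^s.$$

So $P_\omega\in\mathcal P$. For fixed $n$, the parameter $\tau(P_\omega)$ is continuous in the product topology, and so is $P_\omega^n$ in total variation. The law of the studentized statistic is therefore weakly continuous in $\omega$, and $\mathsf D_n(P_\omega)$ is lower semicontinuous.

Fix $c_*<c_2(c_3/2)^s/80$. If (P) fails with $c=c_*$, the closed sets

$$F_k=\{\omega:\ \mathsf D_n(P_\omega)\le c_*\mathsf B_n(r_n)\text{ for all }n\ge k\}$$

cover $\{0,1\}^{\mathbb N}$. By Baire's theorem, some $F_k$ contains a cylinder.

Put $h=c_3/(nr_n^2)\to0$, and choose $j$ with $h/2<2^{-j}\le h$. For large $n$, the cylinder contains two points that differ only in coordinate $j$. As in the first construction for (R), they satisfy $t\le\delta/20$ and $c_2(c_3/2)^s\mathsf B_n(r_n)\le\delta\le1$. Lemma 3 then contradicts the definition of $F_k$. ∎

### A.6 Proof of Theorem 4

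Part (L) follows from Lemma 3. For (U), we may assume $\Omega_n(r)<1$ and that $\rho$ exceeds a universal constant. Fix $\delta\in(\Omega_n(r),1]$. Denote the observations by $Z_i$, and write $P\psi=\int\psi\,dP$.

*Step 1: A bounded estimator with small bias.* Let $\lambda$ be the dominating measure, and let $\Psi=\{\psi\in L^\infty(\lambda):|\psi|\le25nr\}$. This set is convex and weak-* compact. Put $\kappa=\delta/(625nr)$, and for $P,Q,R\in\mathcal P$ define

$$F(\psi;P,Q,R)=\tau(Q)-\tau(P)-(Q\psi-P\psi)+\kappa\,\mathbb V_R[\psi].$$

This function is concave in $(P,Q,R)$. It is convex and weak-* lower semicontinuous in $\psi$, because $\mathbb V_R[\psi]$ is the supremum of $2\,\mathrm{Cov}_R(\psi,\psi')-\mathbb V_R[\psi']$ over bounded $\psi'$.

We use the minimax theorem of Fan (1953): if a real function is convex and lower semicontinuous on a compact convex set in one argument, and concave on a convex set in the other, then the minimum and supremum may be exchanged. We claim that the common value is at most $2\delta r$.

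Suppose instead that $\min_\psi F(\psi;P,Q,R)>2\delta r$ for some $(P,Q,R)$. Taking $\psi=0$ shows that $D=\tau(Q)-\tau(P)>2\delta r$. Put $a=\delta r/D<1/2$ and

$$P_u=(1-a)R+a\{(1-u)P+uQ\}\in\mathcal P,\qquad0\le u\le1.$$

Then $\tau(P_1)-\tau(P_0)=\delta r$ and $aR\le P_u$. Multiplying $F>0$ by $a$ gives

$$P_1\psi-P_0\psi\le\delta r+\kappa\,P_u\psi^2\qquad\text{for all }\psi\in\Psi\text{ and }u\in[0,1]. \tag{9}$$

For any event $E$ in the $n$-fold product space, define

$$\psi_u(z)=\sum_{i=1}^n\big\{P_u^n(E\,|\,Z_i=z)-P_u^n(E)\big\},$$

where conditioning means integrating out the other coordinates. Then $|\psi_u|\le n$, and differentiation gives $\frac d{du}P_u^n(E)=P_1\psi_u-P_0\psi_u$. The projections of $\mathbf 1_E-P_u^n(E)$ on the individual coordinates are orthogonal, so their variances add to at most $1/4$. The Cauchy–Schwarz inequality gives $P_u\psi_u^2\le n/4$.

Apply (9) to $25r\psi_u$. The result is $\frac d{du}P_u^n(E)\le\delta/20$. Integrating over $u$ and maximizing over $E$ gives $\mathrm{TV}(P_0^n,P_1^n)\le\delta/20$. This contradicts $\delta>\Omega_n(r)$ and proves the claim.

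Consequently some $\psi\in\Psi$ satisfies $F\le2\delta r$ for all $(P,Q,R)$. Setting $P=Q$ bounds its variance. Dropping the variance term bounds the range of $\tau(P)-P\psi$. Thus, for some constant $\psi_0$ and every $P\in\mathcal P$,

$$|\psi|\le25nr,\qquad\mathbb V_P[\psi]\le1250\,nr^2,\qquad|\tau(P)-\psi_0-P\psi|\le\delta r.$$

*Step 2: Normalization.* Let $\hat a$ be the median of $\psi(Z_i)$ over the first $\lceil n/2\rceil$ observations. By the Chebyshev and Hoeffding inequalities, $(\hat a-P\psi)^2\le5000\,nr^2$ outside an event of probability $e^{-cn}$.

Put $\nu=n/4$. A Poisson number of observations with mean $\nu$ is available from the rest of the sample outside an event of probability $Ce^{-cn}$. For these observations, set $W_j=(\psi(Z_j)-\hat a)/(\nu\rho r)$. Given an accurate $\hat a$,

$$|W_j|\le200/\rho,\qquad\nu\mathbb E[W^2]\le25000/\rho^2.$$

For $\rho$ large, Lemma 1(E) applies with $v_0=1/2$. Report $\hat\tau=\psi_0+\hat a+\rho rT$ and $\hat S=\rho r$. The studentized statistic is within $C\exp(-c\min\{\rho^2,n\})$, in total variation, of a normal law with variance one and mean at most $\delta/\rho$ in absolute value. Letting $\delta$ decrease to $\Omega_n(r)$ proves (U). ∎
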